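\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{Balance Learning: Learning Markov Chains from\\ Steady-State Observations with a Global Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a parametric Continuous Time Markov Chain (CTMC) from states drawn from its steady state under varying known loads. The $\infty$-SGD theorem of Gao et al.\ (2020) supplies unbiased gradients for this task. It gives no rate, and we show that unbiased gradient descent can be trapped at a wrong parameter on a three-state chain. We give a polynomial-time method with a global guarantee for rates that are affine in the parameters. With $d$ parameters, mixing time $\tau$, arbitrary loads and one observation per load, its total excess log loss is $\widetilde O(d^2\tau^2+d^3)$. It needs neither reversibility nor knowledge of $\tau$, and for i.i.d.\ loads its estimates converge to the set of global minimizers. The result covers fully observed chains, and partially observed chains whose re-entry distribution is known, such as birth-death queues. Assuming local pseudorandom generators, no polynomial-time method improves the exponent of $\tau$, and none has a polynomial guarantee for arbitrary hidden states.
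\end{abstract}

\section{Introduction}

{\em Can steady-state observations lead us to the best model, rather than to a locally best one?}
Consider a server that logs its queue length at request rates that change from one time window to the next. A parametric CTMC fitted to these logs can predict losses at request rates that were never observed. Such predictions are only useful if the fit has found the right parameters.

Gao, Zahran, Sheoran, Fahmy and Ribeiro~\cite{gao} posed this task as maximum likelihood estimation. Their main theorem introduces $\infty$-SGD, which cuts the infinite series for the gradient at a geometric random time. Its proof argues that the estimator is unbiased and has finite variance when the stopping probability is below the spectral gap, and then appeals to Robbins--Monro theory. The likelihood is not concave, so this leads to a stationary point, of unknown quality and after an unknown time. We replace that conclusion with a global, finite-sample one.

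\begin{remark}
Gradient error vs.\ optimization error: better gradient estimators do not resolve the difficulty. The trap in Proposition~\ref{prop:trap} persists with exact gradients, a correct model and no hidden states.
\end{remark}

\paragraph{Contributions.}
We introduce Balance Learning and prove that its total excess loss over $T$ windows is $\widetilde O(d^2\tau^2+d^3)$ (Theorem~\ref{thm:main}). The bound is polylogarithmic in $T$ and in the number of states, does not involve the smallest stationary probability, and extends to misspecified models. We deduce convergence to the global minimum of the objective of~\cite{gao} (Corollary~\ref{cor:global}). We then show, under a standard cryptographic assumption, that the exponent $2$ of $\tau$ is optimal for polynomial-time learners (Theorem~\ref{thm:lower}).

The stronger conclusion needs hypotheses that $\infty$-SGD does not: affine rates, an approximately correct model, and a condition on the hidden states. Without the last condition we obtain a quasi-polynomial bound when hidden excursions are short (Corollary~\ref{cor:hidden}), and Theorem~\ref{thm:lower} rules out a general polynomial one.

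\section{Preliminaries}

Let $Q(x,\theta)$ be the rate matrix of an irreducible CTMC on a finite set $\sS$, with steady state $\pi(x,\theta)$. The load $x$ is known and may be any covariate. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^{d-1}$. Distributions are row vectors. We use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is convex and at most $2$, and $h^2\le\|p-q\|_1\le2h$.

\paragraph{Parameterized transition rates.}
The CTMC is \emph{affine} if $Q(x,\theta)=Q_0(x)+\sum_k\theta_kQ_k(x)$ for known matrices $Q_k(x)$. All the queueing models in~\cite{gao} are affine. We fix a rate $\gamma$ above all exit rates and write $\delta$ for the absolute spectral gap of the uniformized chain $I+Q/\gamma$.

\paragraph{Learning task.}
Only states in $\sS'\subseteq\sS$ are recorded. Let $n=|\sS'|\ge2$, and let $\pi'(x,\theta)$ be the steady state conditioned on $\sS'$.

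{\em Training data:} In window $m=1,\dots,T$, where $T\ge2$, the learner sees a load $x_m$, which may depend on the past. It predicts a distribution $\hat p_m$ and then sees one state $y_m\in\sS'$. We write $\rho_m$ for the law of $y_m$ given $x_m$ and the past. A window with several independent observations can be listed several times. The model is \emph{well specified} if $\rho_m=\pi'(x_m,\theta^\star)$ for a fixed $\theta^\star\in\Theta$.

{\em Loss function:} The objective of~\cite{gao} is
\begin{equation}\label{eq:mle}
\mathcal L_T(\theta)=-\sum_{m=1}^T\log\pi'(x_m,\theta)_{y_m}.
\end{equation}
We call $\sum_m\KL(\rho_m\|\hat p_m)$ the \emph{excess loss}. Its $m$-th term bounds the conditional expected log loss of $\hat p_m$ minus that of every parameter $\theta$.

\paragraph{Identifiability is not assumed.}
Several parameters may give the same steady states. Uniqueness will matter only for extrapolation.

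\section{Related Work}

{\em Gradients of a steady state.}
The closest work is~\cite{gao}. Glynn and Olvera-Cravioto~\cite{glynn} analyze likelihood-ratio estimators, and Wang and Rhee~\cite{wang} construct unbiased estimators for slowly mixing chains. Directed Laplacian solvers~\cite{cohen} make the underlying linear algebra fast. These results improve the computation of a gradient, and do not address local minima.

{\em Fitting the balance equations.}
The identity $\E_\pi[Qf]=0$ gives the moment conditions of Hansen and Scheinkman~\cite{hansen}, and underlies Stein-type estimators for stationary diffusions~\cite{bleile}. Dettmer and Berg~\cite{dettmer} choose parameters that make the empirical distribution nearly invariant. Such criteria can be convex, but they use repeated samples from one steady state. Our test function is modeled on Hyv\"arinen's score matching~\cite{hyv}. The efficiency of score matching was tied to mixing in~\cite{koehler,qin}, for densities known up to normalization. We know of no published polynomial-time global guarantee for general affine chains with one observation per load.

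{\em Online learning and hardness.}
Choosing predictions that no test can refute is defensive forecasting~\cite{vovk}. We implement it with expected variational inequalities~\cite{zhang}, as Farina and Perdomo do~\cite{farina}. We also borrow the potential of the second-order perceptron~\cite{ccg}, the elliptical potential~\cite{abbasi}, and uncertainty weighting~\cite{he}. Deriving hardness of learning from local pseudorandom generators follows Daniely and Vardi~\cite{daniely}. What we add is a $d^2$-dimensional family of tests that certifies closeness to the steady state, and a hard instance that matches the resulting bound.

\section{Learning Transition Rates with a Global Guarantee}

We first explain why two natural methods fall short. We then reduce the task to a linear model and solve that model.

\paragraph{Gradient descent can be trapped.}
The following example is worked out in Supplementary Material A1.

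\begin{proposition}[A Spurious Minimum]\label{prop:trap}
There is a fully observed affine birth-death chain with three states and one parameter, and a data set that it fits exactly, for which \eqref{eq:mle} has a local minimum $\theta_0$ that is not global. Consider projected SGD with unbiased gradients of locally bounded second moment. As its starting point tends to $\theta_0$ and the sum of its squared step sizes tends to $0$, the probability that it stays forever in a fixed small neighborhood of $\theta_0$ tends to $1$.
\end{proposition}

\paragraph{Least squares needs repeated loads.}
The residual $\|\pi Q(x,\theta)\|_2^2$ is convex in $\theta$, but it is quadratic in the unknown $\pi$. The mean of any statistic of a single draw is linear in $\pi$. We will instead control the residual of the learner's own prediction.

\subsection{Reduction through Uniformization and Censoring}

\begin{definition}[Mixing Parameter]
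For a stochastic matrix $P$, let $\tau(P)$ be the least $t\ge1$ for which some convex combination $C$ of $I,P,\dots,P^t$ has any two rows within total variation distance $1/2$.
\end{definition}
Such a $C$ halves the $\ell_1$ distance between distributions. The parameter $\tau(P)$ is at most the usual mixing time.

\begin{definition}[Linear Model]\label{def:lin}
Each load determines known vectors $a_{ij}(x)\in\mathbb R^d$, for $i,j\in\sS'$, with $\sum_j\|a_{ij}(x)\|_2\le B$, where $B\ge1$. Put $A_m(u)_{ij}=\langle u,a_{ij}(x_m)\rangle$. There is an unknown $u^\star$ with $\|u^\star\|_2\le1$ such that every $I+A_m(u^\star)$ is stochastic with mixing parameter at most $\tau$. Its stationary distribution $\pi_m$ satisfies $\sum_mh^2(\rho_m,\pi_m)\le\Xi$ almost surely. The learner knows $B$ and $\Xi$, but not $\tau$.
\end{definition}

The \emph{censored chain} is the uniformized chain watched only while it is in $\sS'$. Its stationary distribution is $\pi'$~\cite{meyer}. We say that \emph{re-entry is known} if, from each hidden state, the law of the first state visited in $\sS'$ does not depend on $\theta$. This holds vacuously when $\sS'=\sS$.

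\begin{proposition}[Censoring]\label{prop:censor}
For every $\sS'$, the censored chain has mixing parameter at most $4|\sS|/\delta$. If the CTMC is affine and re-entry is known, the censored chain is $I+A(u(\theta))$ with $A$ linear, where $u(\theta)=(1,\theta)/c$ and $c=\max_\Theta\|(1,\theta)\|_2$.
\end{proposition}
The proof is in Supplementary Material B1. A well-specified model of this kind satisfies Definition~\ref{def:lin} with $\Xi=0$.

\subsection{Solution via Balance Learning}

Let $P=I+A$ be stochastic with stationary distribution $\pi$. For a positive distribution $p$ and weights $w\ge p$, define the residual, its weighted size, and the added weight:
\begin{equation}\label{eq:se}
\nu=pA,\qquad s=\sum_j\frac{\nu_j^2}{w_j},\qquad e=\sum_j(w_j-p_j).
\end{equation}
The first lemma shows that a single draw from $\pi$ carries evidence of a large residual. This is so even if the residual sits on states that $\pi$ almost never visits.

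\begin{lemma}[Balance Test]\label{lem:test}
Suppose $|\nu_j|\le w_j$ for all $j$. Put $r_j=\nu_j/w_j$, $g_i=r_i^2-2(Ar)_i$ and $Z(y)=g_y-\sum_ip_ig_i$. Then
\[
|Z|\le9,\qquad \E_\pi Z\ge s,\qquad \E_\pi Z^2\le33\,\E_\pi Z.
\]
\end{lemma}

\begin{lemma}[From Residual to Distance]\label{lem:dist}
If $\tau(P)\le\tau$, then for all weights $w\ge p$ and integers $k\ge1$,
\[
h^2(p,\pi)\le4\,(k^2\tau^2s+e+2^{-k}),\qquad \|p-\pi\|_1\le2\tau\|\nu\|_1.
\]
\end{lemma}
The proofs are in Supplementary Material B2. The test in Lemma~\ref{lem:test} depends on $u^\star$, but it is linear in the matrix $u^\star u^{\star\tp}$. Our method therefore defends against all tests in a space of dimension $d^2$. It raises the weights only as far as is needed to keep the true test bounded.

\begin{definition}[Balance Learning]\label{def:alg}
Set
\[
R=\sqrt d+(T+1)B,\qquad L=2+d^2\log(1+16TR^4),\qquad \beta=\lceil4000(L+\Xi)\rceil.
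\]
Identify $d\times d$ matrices with vectors in $\mathbb R^{d^2}$. Start with $V_1=I_d$, $H_1=I_{d^2}$ and $S_1=0\in\mathbb R^{d^2}$. In window $m$, write $a_{ij}=a_{ij}(x_m)$ and associate with each positive distribution $p$ the quantities
\begin{gather*}
b_j=\sum_ip_ia_{ij},\qquad w_j=\max\{p_j,\min\{1,c_j\}\},\qquad v_j=b_j/w_j,\\
\psi_i=v_iv_i^\tp-2\sum_ja_{ij}v_j^\tp,\qquad \phi_y=\psi_y-\sum_ip_i\psi_i.
\end{gather*}
Here $c_j$ is $(\beta\,b_j^\tp V_m^{-1}b_j)^{1/2}$ rounded up to an integer power of two, or $0$ if $b_j=0$.
\begin{enumerate}
\item Find positive distributions $p^1,\dots,p^K$ such that, with $\avg$ denoting the average over them,
\begin{equation}\label{eq:defend}
\langle H_m^{-1}S_m,\avg\phi_y\rangle\le1/T\quad\text{for every }y\in\sS'.
\end{equation}
\item Predict $\hat p_m=(1-1/T)\avg p+\mathbf 1/(nT)$ and observe $y_m$.
\item With $z_m=\avg\phi_{y_m}$ and $D_m=\avg\sum_jb_jb_j^\tp/w_j$, update
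\[
S_{m+1}=S_m+z_m,\qquad H_{m+1}=H_m+z_mz_m^\tp,\qquad V_{m+1}=V_m+D_m.
\]
\end{enumerate}
Given a compact convex set $\cU\ni u^\star$, the parameter estimates are $u_m=\arg\min_{u\in\cU}u^\tp V_mu$.
\end{definition}

\begin{theorem}[Global Guarantee for Balance Learning]\label{thm:main}
Consider a linear model, and put
\[
\Lambda=\log(2ndBT),\qquad \cR=(\tau^2+d)(d^2+\Xi)\Lambda^3.
\]
The predictions of Balance Learning can be computed in time polynomial in $n,d,B,T$. With probability at least $1-1/T$, the following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] The predictions satisfy
\[
\sum_{m=1}^T\KL(\rho_m\|\hat p_m)=O(\cR\Lambda),\qquad
\sum_{m=1}^T\|\rho_m-\hat p_m\|_1^2=O\big(n\tau^2(d^2\Lambda+\Xi)\big).
\]
\item[(b)] If $I+A_m(u)$ is stochastic for all $m$ and $u\in\cU$, then the final estimate nearly balances the true steady states:
\[
\sum_{m=1}^T\|\pi_mA_m(u_{T+1})\|_1^2=O(\cR).
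\]
\item[(c)] If these matrices also have mixing parameter at most $\tau$, then the stationary distributions $\hat\pi_m$ of $I+A_m(u_m)$ satisfy $\sum_mh^2(\rho_m,\hat\pi_m)=O(\cR)$.
\end{enumerate}
\end{theorem}
The proof is in Supplementary Material B3. Parts (a) and (b) require only the true chain to mix. In part (c), the estimate $u_m$ is fixed before the load $x_m$ is seen. Each $u_m$ solves a convex quadratic program.

\section{Results}

We now apply Theorem~\ref{thm:main} to the task of~\cite{gao} and show where it cannot be improved.

\subsection{Global Minimization and Extrapolation}

\begin{corollary}\label{cor:global}
Consider a well-specified affine CTMC with known re-entry. Suppose the loads are i.i.d.\ in a compact set on which $Q$ is continuous. For $T=2,4,8,\dots$, run Balance Learning with $\cU=u(\Theta)$, and define $\hat\theta_T$ by $u(\hat\theta_T)=u_{T+1}$. Almost surely, every limit point of $\hat\theta_T$ is a global minimizer of the expected loss, and
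\[
\frac1T\Big(\mathcal L_T(\hat\theta_T)-\min_{\theta\in\Theta}\mathcal L_T(\theta)\Big)\longrightarrow0.
\]
If the minimizer is unique, then $\pi(x,\hat\theta_T)\to\pi(x,\theta^\star)$ on all states and for all loads, including those never observed.
\end{corollary}

Re-entry is known whenever the rates out of hidden states are known. It is also known for any queue with single departures when $\sS'$ is an initial segment of queue lengths. This includes the M/M/1/$K$ and M/M/$m$/$m+r$ tasks of~\cite{gao}. Their models with batch departures and hidden states need the next result, which is weaker.

\begin{corollary}\label{cor:hidden}
Consider a well-specified affine CTMC with arbitrary $\sS'$, and let $d,B$ describe the fully observed model. Suppose we know a bound $\tau$ on the mixing parameters of the true censored chains, and a bound $t_{\rm out}\ge1$ on the mean number of steps from any hidden state to $\sS'$. For $0<\varepsilon<1$, we can achieve $T^{-1}\sum_m\|\rho_m-\hat p_m\|_1^2\le\varepsilon$ with probability at least $1-1/T$, using
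\[
T=(2dB)^{O(t_{\rm out}\log(n\tau/\varepsilon))}
\]
windows and time polynomial in $T$ and $|\sS|$.
\end{corollary}
Both corollaries are proved in Supplementary Material B4.

\subsection{Optimal Dependence on Mixing}

\begin{assumption}[Local Pseudorandom Generators]\label{ass:prg}
For every integer $\alpha\ge2$ there are a constant $k$ and maps $G_N:\{0,1\}^N\to\{0,1\}^{N^\alpha}$ with two properties. Each output bit depends on $k$ input bits. Every polynomial-size circuit family distinguishes the image of a uniform seed from a uniform string with advantage below $1/3$, for all large $N$.
\end{assumption}
See~\cite{applebaum,daniely} for candidates and uses. Say that a learner \emph{succeeds} if its expected excess loss is at most $T/100$. On fully observed, well-specified affine CTMCs, Balance Learning succeeds with $\widetilde O(d^2\tau^2+d^3)$ windows. Its failure event is harmless because each loss term is at most $\log(nT)$.

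\begin{theorem}[Computational Lower Bounds]\label{thm:lower}
Suppose Assumption~\ref{ass:prg} holds, and fix $C>0$ and $0<c<2$. Let $\tau$ and $\delta$ be the worst mixing parameter and spectral gap of the true uniformized chains. For each of the following classes, no randomized polynomial-time learner succeeds on all well-specified affine instances in the class:
\begin{enumerate}
\item[(a)] $\sS'=\sS$ and $T\ge(d|\sS|)^C\max\{\tau,1/\delta\}^{2-c}$;
\item[(b)] $|\sS'|=2$ and $T\ge(d|\sS|/\delta)^C$.
\end{enumerate}
\end{theorem}
The proof is in Supplementary Material B5, and its instances have $B=O(\sqrt d)$. Their parameters are binary, so the Bayes mixture over all binary parameters has expected excess loss at most $d\log2$, whatever the mixing time. On these instances the factor $\tau^2$ is thus a cost of efficient computation.

\section{Conclusions}

For affine CTMCs with known re-entry, the stationary-point guarantee of $\infty$-SGD can be replaced by a global guarantee in polynomial time. Under Assumption~\ref{ass:prg}, its dependence on the mixing time has the best possible exponent. We do not claim that the powers of $d$ are optimal. The running time is a large polynomial, and we have not evaluated the method experimentally.

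\section*{Supplementary Material}

\subsection*{A1: A Spurious Minimum (Proposition~\ref{prop:trap})}

Take $q_{01}=\theta$, $q_{10}=100(1+\theta)$, $q_{12}=400$ and $q_{21}=1+\theta$. The steady state is proportional to
\[
\Big(1,\ \frac{\theta}{100(1+\theta)},\ \frac{4\theta}{(1+\theta)^2}\Big).
\]
The counts $(1000,1,360)$ are fitted exactly by $\theta^\star=1/9$. No other parameter fits them, because the second coordinate is injective. Up to scaling and an additive constant, the loss is $F(\theta)=\KL(\pi(\theta^\star)\|\pi(\theta))$.

Pinsker's inequality gives $F(1)\ge2(1/1.361-1/2.005)^2>0.1$. On the other hand, $F(9)\le\log(1.369/1.361)<0.006$, and $F(\theta)\to\infty$ as $\theta\to\infty$. Hence $F$ has a local minimum $\theta_0>1$ with $F(\theta_0)>0$. Let $\Theta\subset(0,\infty)$ contain $\theta^\star$ and $\theta_0$ in its interior.

Since $F$ is analytic, $(\theta-\theta_0)F'(\theta)\ge0$ on a small interval around $\theta_0$. Stop SGD when it leaves this interval. Projection does not increase the distance to $\theta_0$, so the stopped iterates satisfy
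\[
\E(\theta^{(t)}-\theta_0)^2\le(\theta^{(0)}-\theta_0)^2+O\Big(\sum_l\eta_l^2\Big)\quad\text{for all }t,
\]
where $\eta_l$ are the step sizes. Markov's inequality bounds the probability of ever leaving by a constant times the right side. \qed

\subsection*{A2: A Chain That Hides Its Parameters}

Fix a nonconstant $f:\{0,1\}^k\to\{0,1\}$ and $k$ coordinates of $\theta\in[0,1]^N$. Implied constants in this subsection depend only on $k$. Let $1/T\le\sigma\le1/k$ and $\ell=\lceil4\log_2T\rceil$, with $T$ large.

For $a\in\{0,1\}^k$, let $\chi_a(\theta)$ be the $\ell_1$ distance from $a$ to the chosen coordinates, divided by $k$. It is affine in $\theta$. The chain has two \emph{hubs}, $0$ and $1$. For each $a$ it has a path $(a,1),\dots,(a,\ell)$, with endpoints $(a,0)=$ hub $1-f(a)$ and $(a,\ell+1)=$ hub $f(a)$. The rates are
\[
(a,i)\to(a,i+1):\ \sigma+\chi_a\quad(0\le i\le\ell),\qquad
(a,i)\to(a,i-1):\ 4\chi_a\quad(1\le i\le\ell).
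\]
The chain is affine and irreducible. We uniformize at rate $\gamma=2^{k+3}$, so that every holding probability is at least $1/2$.

\emph{Side $b$} consists of hub $b$ and the interiors of the paths that start there. Let $\omega^b$ be the distribution on side $b$ with weights proportional to $1$ at the hub and $4^{-i}$ at position $i$. It does not depend on $\theta$.

\begin{lemma}\label{lem:gadget}
Let $\theta$ be binary, let $a^\star$ be its chosen coordinates, and let $b=f(a^\star)$. Then:
\begin{enumerate}
\item[(i)] side $1-b$ has stationary mass $O(T^{-2})$, and hub $b$ has mass $\Omega(1)$;
\item[(ii)] $h^2(\pi,\omega^b)=O(\sigma^2)$;
\item[(iii)] $\tau$ and $1/\delta$ are $O(\ell/\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The net stationary flow $J_a\ge0$ is constant along path $a$:
\[
(\sigma+\chi_a)\pi_{a,i}-4\chi_a\pi_{a,i+1}=J_a=(\sigma+\chi_a)\pi_{a,\ell}\qquad(0\le i<\ell).
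\]
For $a\ne a^\star$ we have $\chi_a\ge1/k$, so $r_a=(\sigma+\chi_a)/(4\chi_a)$ lies in $[1/4,1/2]$. The recursion gives, in turn,
\begin{equation}\label{eq:geo}
\pi_{a,i}\le r_a^i\pi_{a,0},\qquad J_a=O(T^{-4}),\qquad |\pi_{a,i}-r_a^i\pi_{a,0}|=O(T^{-4})\qquad(i\le\ell).
\end{equation}
Flow balance at hub $b$ now forces $J_{a^\star}=O(T^{-4})$. Since $\chi_{a^\star}=0$, we get $\pi_{a^\star,i}=J_{a^\star}/\sigma=O(T^{-3})$ for $0\le i\le\ell$. The case $i=0$ is hub $1-b$. By \eqref{eq:geo}, side $1-b$ has mass $O(\ell T^{-3})=O(T^{-2})$. Side $b$ has mass at most $(1+2^k)\pi_b$, so $\pi_b=\Omega(1)$.

(ii) Let $\tilde\pi$ equal $\pi_br_a^i$ on side $b$ and zero elsewhere. Then $\|\sqrt\pi-\sqrt{\tilde\pi}\|_2^2\le\|\pi-\tilde\pi\|_1=O(T^{-2})$. Also $0\le\sqrt{r_a}-1/2\le k\sigma/4$, so
\[
|r_a^{i/2}-2^{-i}|\le i\,2^{-(i-1)/2}k\sigma/4.
\]
Summing squares shows that $\|\sqrt\pi-c'\sqrt{\omega^b}\|_2=O(\sigma)$ for a scalar $c'>0$. Both square roots are unit vectors, so $|c'-1|=O(\sigma)$, and (ii) follows.

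(iii) On a path $a\ne a^\star$, the position has drift at most $-2/(k\gamma)$ per step. A hub is therefore reached from position $i$ in $O(i)$ expected steps. Each step from hub $1-b$ enters path $a^\star$ with probability $\sigma/\gamma$. That path leads to hub $b$ in at most $\ell\gamma/\sigma$ expected steps. So the mean hitting time of hub $b$ from any state is at most an integer $t_0=O(\ell/\sigma)$.

Started at hub $b$, the chain has law at most $\pi/\pi_b$ at every time. By (i) and \eqref{eq:geo}, there is a constant $i_0$ such that, at any given time, it is on side $b$ at position at most $i_0$ with probability at least $1/2$. From there it is at hub $b$ exactly $i_0$ steps later with probability $\Omega(1)$.

Hence for $t=2t_0+i_0$, column $b$ of $P^t$ is bounded below by a constant $c_0>0$. So $P^t$ contracts zero-sum vectors in $\ell_1$ by $1-c_0$. This gives $\tau=O(t)$, and $|\lambda|^t\le1-c_0$ for every eigenvalue $\lambda\ne1$.
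\end{proof}

\subsection*{B1: Proof of Proposition~\ref{prop:censor}}

Write $O$ for the observed states, $U$ for the unobserved states, and $E(x)$ for the matrix of re-entry distributions. The censored chain is $I+(Q_{OO}+Q_{OU}E(x))/\gamma$. This proves the second claim.

For the first we use two classical facts about an irreducible chain with mean hitting times $t_{ij}$, where $t_{ii}=0$.
\begin{itemize}
\item Kemeny's constant $\cK=\sum_j\pi_jt_{ij}$ does not depend on $i$. It equals $\sum_{\lambda\ne1}(1-\lambda)^{-1}$, summed over eigenvalues with multiplicity~\cite{levene}. Thus $\cK\le(|\sS|-1)/\delta$.
\item A round trip from $i$ to $j$ and back makes on average $\pi_v(t_{ij}+t_{ji})$ visits to $v$~\cite{aldous}.
\end{itemize}
By the second fact, censoring multiplies round-trip times by $\pi(\sS')$. So Kemeny's constant of the censored chain is
\[
\cK'=\frac12\sum_{i,j\in\sS'}\pi'_i\pi'_j\,\pi(\sS')(t_{ij}+t_{ji})=\sum_{i,j\in\sS'}\pi'_i\pi_jt_{ij}\le\cK.
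\]
Run the censored chain from any state until the time $\vartheta$ when it hits an independent target drawn from $\pi'$. Then $\E\vartheta=\cK'$, and the chain shifted by $\vartheta$ is stationary. The numbers of visits to a set during $[0,t)$ and during $[\vartheta,\vartheta+t)$ differ by at most $\vartheta$. Each row of the average of the first $t$ powers is therefore within $\cK'/t$ of $\pi'$ in total variation. Take $t=\lceil4\cK'\rceil\le4|\sS|/\delta$. \qed

\subsection*{B2: Proofs of Lemmas~\ref{lem:test} and~\ref{lem:dist}}

Write $\|f\|_\pi^2=\E_\pi f^2$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Since $|r|\le1$, we have $|g|\le5$ and $s\le\|\nu\|_1\le2$. Also $pAr=s$ and $0\le\sum_ip_ir_i^2\le s$. Hence $Z=g+c$ for a constant $c\in[s,2s]$, and $|Z|\le9$. Stationarity gives $\pi A=0$, so
\[
\E_\pi Z=\|r\|_\pi^2+c\ge\|r\|_\pi^2+s.
\]
By Jensen's inequality and stationarity, $\|Pr\|_\pi\le\|r\|_\pi$. Therefore
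\[
\|Z\|_\pi\le5\|r\|_\pi+2s\le5\|r\|_\pi+\sqrt{8s}.
\]
Cauchy--Schwarz gives $\|Z\|_\pi^2\le33(\|r\|_\pi^2+s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $C$ attain $\tau(P)$. Put $t=k\tau(P)$ and $W=\sum_{l=0}^{t-1}P^l$, and define
\[
\Delta_j=\sum_i|\nu_i|W_{ij},\qquad s_j=\frac1t\sum_i\frac{\nu_i^2}{w_i}W_{ij},\qquad e_j=\frac1t\sum_i(w_i-p_i)W_{ij}.
\]
Then $\sum_js_j=s$ and $\sum_je_j=e$. Telescoping gives $|(pP^l)_j-p_j|\le\Delta_j$ for $l\le t$. By Cauchy--Schwarz,
\[
\Delta_j^2\le ts_j\,(wW)_j\le t^2s_j\,(p_j+\Delta_j+e_j).
\]
It follows that
\[
\frac{\Delta_j^2}{p_j+\Delta_j}\le\frac{\Delta_j^2}{p_j+\Delta_j+e_j}+e_j\le t^2s_j+e_j.
\]
The distribution $q=pC^k$ is a mixture of the $pP^l$ with $l\le t$, so $|q_j-p_j|\le\Delta_j$. Since $2(p_j+q_j)\ge p_j+|q_j-p_j|$,
\[
h^2(p,q)\le\sum_j\frac{(q_j-p_j)^2}{p_j+q_j}\le2\sum_j\frac{\Delta_j^2}{p_j+\Delta_j}\le2(t^2s+e).
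\]
Also $h^2(q,\pi)\le\|q-\pi\|_1\le2^{1-k}$. The triangle inequality gives the first claim. The second follows from $\|p-\pi\|_1\le\|p-pC\|_1+\frac12\|p-\pi\|_1$ and $\|p-pC\|_1\le\tau\|\nu\|_1$.
\end{proof}

\subsection*{B3: Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: sizes and running time.}
Let $R_m=\sqrt d+mB$. We show by induction that $\tr V_m\le R_m^2$, which is clear for $m=1$. We have $\sum_j\|b_j\|_2\le B$ and $c_j\ge\|b_j\|_2/R_m$, so $\|v_j\|_2\le R_m$. Thus $\tr D_m\le BR_m$, which completes the induction. Consequently
\[
\|\psi_i\|_2\le R^2+2BR\le2R^2,\qquad \|z_m\|_2\le4R^2,\qquad \|H_m^{-1}S_m\|_2\le4TR^2.
\]
The gains $F_i(p)=\langle H_m^{-1}S_m,\psi_i\rangle$ are therefore bounded by $\Gamma=8TR^4$ in absolute value.

Start from the uniform $p^1$ and set $p_i^{l+1}\propto p_i^l\exp(\eta F_i(p^l))$, with $\eta=\Gamma^{-1}\sqrt{2\log(n)/K}$. For arbitrary gains in $[-\Gamma,\Gamma]$, this rule has average regret at most $\Gamma\sqrt{2\log(n)/K}$ against every coordinate~\cite[Theorem 2.2]{cbl}. The average regret against $y$ is the left side of \eqref{eq:defend}. With $K=\lceil8\Gamma^2T^2\log n\rceil$ it is at most $1/(2T)$.

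The remaining slack lets us round each iterate to a positive rational distribution, within $1/(2\Gamma T)$ in $\ell_1$, before evaluating its gains. For rational inputs, $S_m$, $H_m$ and $V_m$ are then sums of polynomially many terms of polynomial bit length. So the bit complexity is polynomial as well.

\paragraph{Step 2: no test accumulates evidence.}
Let $\Phi_m=S_m^\tp H_m^{-1}S_m$ and $q_m=z_m^\tp H_m^{-1}z_m$. The Sherman--Morrison formula gives $H_{m+1}^{-1}z_m=H_m^{-1}z_m/(1+q_m)$. Using $H_{m+1}\succeq H_m$ and \eqref{eq:defend},
\[
\Phi_{m+1}\le\Phi_m+\frac{2\langle H_m^{-1}S_m,z_m\rangle+q_m}{1+q_m}\le\Phi_m+\frac2T+\log\frac{\det H_{m+1}}{\det H_m}.
\]
By Step 1, $\Phi_{t+1}\le L$ for all $t\le T$. Put $Z_m=\langle u^\star u^{\star\tp},z_m\rangle$ and $\lambda=1/600$. Cauchy--Schwarz in the norm of $H_{t+1}$ gives, for every sequence of outcomes,
\begin{equation}\label{eq:evidence}
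\sum_{m\le t}Z_m\le\sqrt{L\Big(1+\sum_{m\le t}Z_m^2\Big)}\le150L+\lambda+\lambda\sum_{m\le t}Z_m^2.
\end{equation}

\paragraph{Step 3: the true residuals are small.}
Let $\bar s_m=u^{\star\tp}D_mu^\star$. This is the average of $s$ in \eqref{eq:se} for $A=A_m(u^\star)$. Call window $m$ \emph{valid} if $u^{\star\tp}V_mu^\star\le\beta$. The valid windows form a nonempty initial segment, and validity is determined before $y_m$ is drawn.

In a valid window, $\nu_j=\langle u^\star,b_j\rangle$ satisfies $|\nu_j|\le\min\{1,c_j\}\le w_j$. Moreover $\langle u^\star u^{\star\tp},\psi_i\rangle=g_i$. So $Z_m$, as a function of $y_m$, is an average of tests from Lemma~\ref{lem:test}. With $\mu=\E_{\pi_m}Z_m$, that lemma and Jensen's inequality give
\[
|Z_m|\le9,\qquad \mu\ge\bar s_m,\qquad \|Z_m\|_{\pi_m}^2\le33\mu.
\]
Let $\xi_m=h^2(\rho_m,\pi_m)$. The triangle and Cauchy--Schwarz inequalities give
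\[
\|Z_m\|_{\rho_m}\le\|Z_m\|_{\pi_m}+9\sqrt{\xi_m},\qquad
|\E_{\rho_m}Z_m-\mu|\le\sqrt{\xi_m}\,\big(\|Z_m\|_{\rho_m}+\|Z_m\|_{\pi_m}\big).
\]
Hence
\[
\E_{\rho_m}Z_m\ge\mu-2\sqrt{33\mu\xi_m}-9\xi_m\ge\mu/2-75\xi_m,\qquad \E_{\rho_m}Z_m^2\le66\mu+162\xi_m.
\]
Since $\exp(-x+x^2)\le1-x+2x^2$ for $|x|\le1/10$, we obtain
\[
\E_{\rho_m}\exp(-\lambda Z_m+\lambda^2Z_m^2)\le\exp(-\lambda\bar s_m/4+76\lambda\xi_m).
\]
Let $t\le T$ be the last valid window. Successive conditioning shows that
\[
\E\exp\Big(\lambda\sum_{m\le t}\big(\bar s_m/4-76\xi_m-Z_m+\lambda Z_m^2\big)\Big)\le1.
\]
With probability at least $1-1/T$, the exponential is at most $T$. On this event, \eqref{eq:evidence} and $L\ge\log T$ yield
\[
u^{\star\tp}V_{t+1}u^\star\le1+\sum_{m\le t}\bar s_m\le2+304\,\Xi+600L+2400\log T\le\beta.
\]
If $t<T$, window $t+1$ would be valid. So $t=T$, and
\begin{equation}\label{eq:good}
\sum_{m=1}^T\bar s_m\le u^{\star\tp}V_{T+1}u^\star\le\beta=O(d^2\Lambda+\Xi).
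\end{equation}
We work on this event from now on.

\paragraph{Step 4: the added weight is small.}
Let $\kappa_m=\tr(V_m^{-1}D_m)$. If $w_j>p_j$, then $w_j\le c_j$, and so $w_j\le4\beta\,b_j^\tp V_m^{-1}b_j/w_j$. Also $\det V_{m+1}\ge(1+\kappa_m)\det V_m$. Therefore
\begin{equation}\label{eq:weight}
\avg e\le4\beta\kappa_m,\qquad \sum_m\min\{1,\kappa_m\}\le2\log\det V_{T+1}\le4d\log R.
\end{equation}
Apply Lemma~\ref{lem:dist} with $k=\lceil\log_2T\rceil$ when $\kappa_m\le1$, and use $h^2\le2$ otherwise. This gives
\begin{equation}\label{eq:hell}
\sum_m\avg h^2(p,\pi_m)\le4k^2\tau^2\beta+64\beta d\log R+4=O(\cR).
\end{equation}

\paragraph{Step 5: part (a).}
We have $h^2(\avg p,\hat p_m)\le\|\avg p-\hat p_m\|_1\le2/T$. Convexity, the triangle inequality and \eqref{eq:hell} give $\sum_mh^2(\rho_m,\hat p_m)=O(\cR)$.

We pass to $\KL$ by a standard comparison (cf.~\cite{birge}). For $a\ge0$,
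\[
2a^2\log a-a^2+1\le(3+2\log^+a)(a-1)^2.
\]
For $a\le1$ this follows from $\log a\le a-1$. For $a>1$, first subtract $2(a-1)^2\log a$ from both sides and then use the same inequality. Take $a^2=\rho_{m,j}/\hat p_{m,j}\le nT$, multiply by $\hat p_{m,j}$, and sum over $j$. The result is
\[
\KL(\rho_m\|\hat p_m)\le(3+\log(nT))\,h^2(\rho_m,\hat p_m),
\]
which proves the first bound.

Since $w_j\le1$, we have $\|\nu\|_1^2\le ns$. Lemma~\ref{lem:dist} and \eqref{eq:good} give $\sum_m\|\avg p-\pi_m\|_1^2\le4n\tau^2\beta$. Together with $\sum_m\|\rho_m-\pi_m\|_1^2\le4\Xi$, this proves the second bound.

\paragraph{Step 6: part (b).}
Define $\hat\nu$ and $\hat s$ by \eqref{eq:se} with $A=A_m(u_{T+1})$ and the same weights as before. Then
\[
\|\hat\nu\|_1^2\le\min\{4,(1+e)\hat s\}\le2\hat s+4e,\qquad
\|\pi_mA_m(u_{T+1})\|_1\le\|\hat\nu\|_1+4h(p,\pi_m).
\]
By the choice of $u_{T+1}$ and \eqref{eq:good}, $\sum_m\avg\hat s\le u_{T+1}^\tp V_{T+1}u_{T+1}\le\beta$. So \eqref{eq:weight} and \eqref{eq:hell} bound the contribution of windows with $\kappa_m\le1$ by $O(\cR)$. There are at most $4d\log R$ other windows, and each contributes at most $4$.

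\paragraph{Step 7: part (c).}
Write $\|u\|_V^2=u^\tp Vu$ and $f_m=\|u_m\|_{V_m}^2$. The sequence $f_m$ is nonnegative and nondecreasing, and $f_{T+1}\le\beta$. If $\kappa_m\le1$, then $D_m\preceq V_m$. First-order optimality of $u_m$ on the convex set $\cU$ then gives
\[
f_{m+1}\ge f_m+\|u_{m+1}-u_m\|_{V_m}^2+\|u_{m+1}\|_{D_m}^2\ge f_m+\tfrac12\|u_m\|_{D_m}^2.
\]
Over these windows, the averaged residual sizes $\|u_m\|_{D_m}^2$ therefore sum to at most $2\beta$. Repeating the derivation of \eqref{eq:hell} with $P=I+A_m(u_m)$ gives $\sum_m\avg h^2(p,\hat\pi_m)=O(\cR)$. The triangle inequality through $p$ and $\pi_m$ completes the proof. \qed

\subsection*{B4: Proofs of Corollaries~\ref{cor:global} and~\ref{cor:hidden}}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
The re-entry matrix and Kemeny's constant are continuous in $x$, so $B$ and $\tau$ are bounded. By Borel--Cantelli, Theorem~\ref{thm:main}(b) holds almost surely for all large $T=2^i$.

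The quadratic forms $u\mapsto T^{-1}\sum_m\|\pi_mA_m(u)\|_2^2$ converge to their mean uniformly on $\cU$, by the law of large numbers. Every limit point $\theta$ of $\hat\theta_T$ thus makes $\pi'(x,\theta^\star)$ stationary for its own censored chain, for almost every $x$. Irreducibility gives $\pi'(x,\theta)=\pi'(x,\theta^\star)$, so $\theta$ minimizes the expected loss.

The loss is continuous on a compact set, so $\mathcal L_T/T$ converges to the expected loss uniformly on $\Theta$. This gives the displayed limit. The last claim follows from continuity of $\pi(x,\cdot)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hidden}]
Let $\zeta=c_1\varepsilon/(n\tau^3)$ for a small constant $c_1$, and let $\ell=\lceil2t_{\rm out}\rceil\lceil\log_2(1/\zeta)\rceil$. With $P$ the uniformized chain, let $\tilde P$ have the off-diagonal entries of
\[
P_{OO}+\sum_{l=0}^{\ell-1}P_{OU}P_{UU}^lP_{UO},
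\]
and choose its diagonal to make it stochastic. The entries of $\tilde P-I$ are polynomials of degree at most $\ell+1$ in $u(\theta)$. Taking the normalized vector of monomials as the parameter gives a linear model. Its dimension $D$ and its coefficient bound are $(2dB)^{O(\ell)}$.

At $\theta^\star$, repeated use of Markov's inequality shows that each row of $\tilde P$ is within $\zeta$ of the censored chain in total variation. Let $C$ attain the mixing parameter of the censored chain. The rows of $C^2$ are within $1/4$ of each other. Substituting $\tilde P$ in the polynomial defining $C^2$ moves each row by at most $2\tau\zeta$. So $\tau(\tilde P)\le2\tau$, and the total variation distance $\Delta$ between the two stationary distributions satisfies $\Delta\le2\tau\zeta+\Delta/4$.

We may therefore take $\Xi=6T\tau\zeta$. The second bound of Theorem~\ref{thm:main}(a) gives average error $O(n\tau^2D^2\Lambda/T+n\tau^3\zeta)$. This is at most $\varepsilon$ for a suitable $T=(2dB)^{O(\ell)}$.
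\end{proof}

\subsection*{B5: Proof of Theorem~\ref{thm:lower}}

Choose an integer $\alpha\ge2(C+2)/c$. Let $T=N^\alpha$, and take $G_N$ from Assumption~\ref{ass:prg}. For large $N$ no output bit is constant, since a constant bit would give advantage $1/2$.

The load $x_m$ lists the input coordinates and the truth table of output bit $m$. The chain in window $m$ is the one in A2. Thus $d=N+1$ and $|\sS|=O(\log N)$. For a binary $\theta^\star$, the steady state in window $m$ concentrates on side $G_N(\theta^\star)_m$.

\paragraph{The instances lie in the stated classes.}
For (a), take $\sigma=1/\lceil\sqrt{NT}\rceil$. By Lemma~\ref{lem:gadget}(iii), for large $N$,
\[
(d|\sS|)^C\max\{\tau,1/\delta\}^{2-c}\le N^{C+2}T^{1-c/2}\le T.
\]
For (b), take $\sigma=1/k$ and observe only the two hubs. Then $1/\delta=O(\log N)$, so $(d|\sS|/\delta)^C\le T$ for large $N$.

\paragraph{A successful learner gives a distinguisher.}
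Given $z\in\{0,1\}^T$, run the learner on these loads. After it predicts $\hat p_m$, guess that $z_m$ is the side with larger predicted mass. Then supply an independent draw from $\omega^{z_m}$ in case (a), or hub $z_m$ in case (b). Accept if at most $T/4$ guesses are wrong.

If $z$ is uniform, each bit is independent of everything used to guess it. The acceptance probability is $o(1)$.

Now let $z=G_N(\theta^\star)$ for any seed $\theta^\star$. The joint law of the supplied observations is within $o(1)$ in total variation of that of true steady-state observations. In case (a), this holds because squared Hellinger distance is subadditive over products, and Lemma~\ref{lem:gadget}(ii) bounds the sum by $O(T\sigma^2)=O(1/N)$. In case (b), it follows from Lemma~\ref{lem:gadget}(i) and a union bound.

Under true observations, a wrong guess means that $\hat p_m$ gives mass at most $1/2$ to a set of $\rho_m$-probability $1-o(1)$. Pinsker's inequality then gives $\KL(\rho_m\|\hat p_m)\ge2/5$. A successful learner thus makes at most $T/40$ wrong guesses in expectation. By Markov's inequality, the distinguisher accepts with probability at least $9/10-o(1)$.

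All sampling can be done in polynomial time with total error $o(1)$. Hardwiring the loads and the best random bits gives polynomial-size circuits with advantage $9/10-o(1)$. This contradicts Assumption~\ref{ass:prg}. \qed

\end{document}
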